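# Training Margins vs. Test Margins: The Conditional Error of the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier that abstains within distance $\theta$ of its hyperplane can only make confident mistakes. We determine how frequent these can be for the hard margin Support Vector Machine. For data in a ball of radius $\varsigma$, training margin $\gamma$ and large sample size $m$, their worst case probability is of order $\frac{\varsigma^2}{(\gamma+\theta)^2m}\ln\left(e(1+\theta/\gamma)\right)$. For $\theta\gg\gamma$ the test margin therefore sets the complexity, and the training margin enters only through a logarithm. In this regime the leading constant is one. The logarithm is the price of the large margin itself: there are distributions on which *every* hyperplane that keeps a constant fraction of the training margin pays it.

## 1 Introduction

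Herbrich, Graepel and Shawe-Taylor [6] study the *conditional generalisation error* of a linear classifier, that is, its error on test points lying at least the training margin $\gamma$ away from the hyperplane. For a kernel expansion with $d$ non zero coefficients they state, at confidence $1-\delta$, the bound

$$\frac{\kappa\ln\left(\frac{em}{\kappa}\right)+2\ln m+\ln\frac1\delta}{m-d},\qquad \kappa=\left\lceil\frac{\varsigma^2}{\gamma^2}\right\rceil. \tag{1.1}$$

Here $\gamma$ has two roles: it measures the fit to the training set, and it decides when the classifier abstains. A user can choose any rejection threshold $\theta$, so we separate the two. *How often is the maximum margin classifier wrong on a test point at distance at least $\theta$ from its hyperplane?*

Existing results give three estimates of $m$ times this probability, which we quote without constants or confidence terms.

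- Stable compression gives $d$, the number of support vectors [2]. This can be as large as $m$.
- Hanneke and Kontorovich [5] prove the optimal bound $\varsigma^2/\gamma^2$ on the ordinary error of the Support Vector Machine (SVM) without threshold. This does not improve with $\theta$.
- Uniform margin bounds can exploit the test margin, as observed by Shawe-Taylor [8]. Applied to the shifted output $yf(x)+\theta$, the bounds of [4, 7] give $\frac{\varsigma^2}{(\gamma+\theta)^2}\ln\frac{em(\gamma+\theta)^2}{\varsigma^2}$. This grows with $m$.

We show that the correct order is

$$\frac{\varsigma^2}{(\gamma+\theta)^2}\,\ln\left(e\left(1+\frac\theta\gamma\right)\right). \tag{1.2}$$

For example, at $\theta=\sqrt{\gamma\varsigma}$ and large $m$, the last two estimates are $\kappa$ and $\sqrt\kappa\ln m$, whereas (1.2) is $\sqrt\kappa\ln\kappa$. Our bound is explicit, allows an unregularised threshold, and holds for all $\theta$ simultaneously. For $\theta>9\gamma$ there are distributions and confidence levels at which it is asymptotically attained up to the factor $1+\gamma/\theta$.

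The closest earlier work is [5], from which we take two ideas. The first is to bound moments of the error by counting subsets of a sample that are entirely misclassified once they are deleted. The second is to use the optimality conditions to find a point whose deletion moves the solution substantially. The entropy induction of [5], suitably rescaled, should also give the order of our upper bound, but it loses constant factors. We replace it by a variational argument, which identifies the exponent attained by the regular simplex.

Section 2 fixes the setting and Section 3 gives the upper and lower bounds. The longer proofs are in Appendix A.

Vectors are printed in bold, logarithms are natural, and $\mathbf P$ and $\mathbf E$ stand for probability and expectation. We write $a\sim b$ if $a/b\to1$.

## 2 Preliminaries

Let $\boldsymbol\phi$ map the inputs into a separable Hilbert space. The training set $Z$ consists of $m$ iid examples $(x_i,y_i)$ with $y_i\in\{-1,+1\}$ and $\|\boldsymbol\phi(x_i)\|\le\varsigma$. The pair $(X,Y)$ is an independent test example. We call $Z$ *separable* if both labels occur and some hyperplane strictly separates them.

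The *slack* of $(x,y)$ under $(\mathbf w,b)$ is
$$\xi(x,y)=1-y\left(\langle\mathbf w,\boldsymbol\phi(x)\rangle+b\right),$$
which may be negative. On a separable $Z$, the SVM returns the unique $(\mathbf w,b)$ that minimises $\|\mathbf w\|$ subject to $\xi(x_i,y_i)\le0$ for all $i$. By the Kuhn–Tucker conditions [3], there are $\alpha_i\ge0$ with

$$\mathbf w=\sum_i\alpha_iy_i\boldsymbol\phi(x_i),\quad\sum_i\alpha_iy_i=0,\quad\alpha_i\,\xi(x_i,y_i)=0,\quad\sum_i\alpha_i=\|\mathbf w\|^2. \tag{2.1}$$

The *training margin* is $\gamma=1/\|\mathbf w\|$, and $\kappa$ is as in (1.1). The function $f_Z(x)=\gamma(\langle\mathbf w,\boldsymbol\phi(x)\rangle+b)$ is the signed distance from the hyperplane.

For a signed distance function $f$ and $\theta\ge0$, the probability of a *confident mistake* and the *coverage* are

$$M_\theta[f]=\mathbf P\left(Yf(X)\le-\theta\right),\qquad C_\theta[f]=\mathbf P\left(|f(X)|\ge\theta\right).$$

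The conditional generalisation error is $R_\theta[f]=M_\theta[f]/C_\theta[f]$. The choice $\theta=0$ gives the ordinary error, and $\theta=\gamma$ gives the quantity bounded in (1.1). Coverage can be estimated from unlabelled data, so the task is to bound $M_\theta$.

Let $h(x)=-x\ln x-(1-x)\ln(1-x)$ and $g(x)=h(x)/(1-x)$. Then

$$g'(x)=\frac{\ln(1/x)}{(1-x)^2}>0,\qquad g\left(\tfrac1{10}\right)<0.362 .$$

Our complexity measure is

$$\Gamma=\frac{\varsigma^2}{(\gamma+\theta)^2}\cdot\frac{g(r)}{r},\qquad r=\min\left\{\frac{\gamma}{\gamma+\theta},\frac1{10}\right\}. \tag{2.2}$$

For $\theta\le9\gamma$ it is at most $3.62\,\varsigma^2/(\gamma+\theta)^2$. For $\theta\ge9\gamma$, the inequality $h(r)\le r\ln(e/r)$ gives

$$\Gamma=\frac{\varsigma^2}{\gamma\theta}\,h\left(\frac{\gamma}{\gamma+\theta}\right),\qquad\frac{\Gamma}{1-r}\le\frac{\varsigma^2}{\theta^2}\ln\left(e\left(1+\frac\theta\gamma\right)\right). \tag{2.3}$$

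As in [6], we first bound the error for fixed parameter values and then *stratify*, that is, take a weighted union bound over them.

## 3 A Test Margin Bound

Suppose the SVM trained on $m$ points often makes confident mistakes. A pool of $m+k$ points must then contain many $k$-subsets on which the SVM trained on the remainder is confidently wrong throughout. Lemma A.1 bounds the number of such subsets independently of $m$, with the following consequence.

**Lemma 3.1 (Confident Mistake Lemma).** *Let $\varsigma=1$. Fix $\kappa,s_0,x\ge1$, $b_0\in\mathbb R$, $\eta\in(0,1)$ and $0<r_0\le\min\{1/s_0,1/10\}$, and put*

$$\Psi=\frac{\kappa}{(1-\eta)^2s_0^2}\cdot\frac{g(r_0)}{r_0}.$$

*The probability that $Z$ is separable and its SVM satisfies*

$$\|\mathbf w\|^2\le\kappa,\qquad b\in[b_0,b_0+\eta],\qquad\mathbf P\left(\xi(X,Y)\ge s_0\mid Z\right)\ge\frac{x}{(1-r_0)m}$$

*is at most $e\sqrt x\,\exp(\Psi-x)$.*

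Stratifying over $\kappa$, $s_0$ and $b_0$ gives our main result.

**Theorem 3.2 (Test margin bound).** *For every distribution with $\|\boldsymbol\phi(X)\|\le\varsigma$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If $Z$ is separable, then for all $\theta\ge0$,*

$$C_\theta[f_Z]\,R_\theta[f_Z]=M_\theta[f_Z]\le\frac{t+\ln t}{(1-r)m},\qquad t=\Gamma+\ln\frac1\delta+5\ln\kappa+14, \tag{3.1}$$

*where $\Gamma$, $r$ and $\kappa$ are computed from the observed margin.*

*Proof.* Rescale so that $\varsigma=1$. Since both labels occur, $|b|\le\|\mathbf w\|-1$. Hence every slack is at most $2\|\mathbf w\|\le2\sqrt\kappa$.

For each integer $\kappa\ge1$ put $\eta=1/(20\kappa)$. Let $s_0$ and $b_0$ range over the multiples of $\eta$ in $[1,2\sqrt\kappa]$ and $(1-\sqrt\kappa-\eta,\sqrt\kappa-1]$ respectively. There are at most $(2\sqrt\kappa/\eta)^2=1600\kappa^3$ pairs. To each we apply Lemma 3.1 with

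$$r_0=\min\left\{\frac1{s_0+\eta},\frac1{10}\right\},\qquad x=t_0+\ln t_0,\qquad t_0=\Psi+1+\ln\frac{3200\kappa^5}{\delta}.$$

Because $\sqrt x\le t_0$, each exceptional event has probability at most $\delta/(3200\kappa^5)$. These probabilities sum to less than $\delta$.

Suppose no exceptional event occurs, and let $s=1+\theta/\gamma$. Then $M_\theta[f_Z]=\mathbf P(\xi(X,Y)\ge s\mid Z)$, which vanishes if $s>2\sqrt\kappa$. Otherwise take the observed $\kappa$, and round $s$ and $b$ down to $s_0$ and $b_0$. Then

$$s\le(1+\eta)s_0,\qquad r_0\le r\le(1+\eta)r_0,\qquad rs^2\ge\tfrac1{10}.$$

Since $(1+\eta)^3/(1-\eta)^2\le1+6\eta$ for $\eta\le1/20$, we obtain

$$\Psi\le(1+6\eta)\,\kappa\,\frac{g(r)}{rs^2}\le\left(\gamma^{-2}+1.3\right)\frac{g(r)}{rs^2}\le\Gamma+4.71 .$$

As $5.71+\ln3200<14$, we have $t_0\le t$. Together with $s_0\le s$ and $r_0\le r$, this proves (3.1). □

Whenever $M_\theta[f_Z]>0$ we have $\gamma+\theta\le2\varsigma$, so $5\ln\kappa+14$ is at most a constant multiple of (1.2). Thus $mM_\theta[f_Z]$ is at most a universal constant times the sum of (1.2) and $\ln(1/\delta)$. At $\theta=0$ this is the order already found in [5]. The next theorem shows that the order is right for every ratio $\theta/\gamma>0$.

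**Theorem 3.3 (Lower bounds).** *Let $\varsigma=1$, and fix $s>1$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$, and then all sufficiently large $m$, the following hold.*

*(a) There is a distribution under which, with probability at least $1-\varepsilon$, the set $Z$ is separable and there is a $\theta>0$ with*

$$\left|2n(s-1)\gamma^2-1\right|\le\varepsilon,\qquad\left|1+\frac\theta\gamma-s\right|\le\varepsilon,\qquad C_\theta[f_Z]\ge1-\varepsilon \tag{3.2}$$

*and*

$$mM_\theta[f_Z]\ge(1-\varepsilon)\,\frac{\ln(1+\theta/\gamma)}{\theta(\gamma+\theta)} .$$

*(b) On the same event, for every $c\in(0,1]$, the signed distance function $f$ of every hyperplane with training margin at least $c\gamma$ satisfies*

$$mM_{c\theta/2}[f]\ge(1-\varepsilon)\,\frac{c^2}{16}\cdot\frac{\ln(1+\theta/\gamma)}{(\gamma+\theta)^2}.$$

*(c) There are a distribution and a $\delta\in(0,1)$, with $\ln(1/\delta)$ proportional to $n$, for which the following has probability greater than $\delta$. The set $Z$ is separable, and some $\theta$ satisfies (3.2) and*

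$$mM_\theta[f_Z]\ge\frac{1-\varepsilon}{\gamma\theta}\,h\left(\frac\gamma{\gamma+\theta}\right)+\ln\frac1\delta .$$

By (a) and (2.3), the leading constant of Theorem 3.2 is optimal as $\theta/\gamma\to\infty$, at any fixed confidence. For $s>10$, part (c) gives a lower bound of $(1-\varepsilon)\Gamma+\ln(1/\delta)$. The corresponding upper bound is $(1+\gamma/\theta)(\Gamma+\ln(1/\delta))+O(\ln n)$.

Part (b) shows that margin and sparsity can pull in opposite directions. In our example the SVM needs only about $1/(\gamma\theta)$ non zero coefficients, however large $m$ is. Yet it pays the logarithm, as does every hyperplane of comparable margin. An expansion in a single training point, whose training margin is zero, has coverage close to one and makes no confident mistakes at all.

Table 1 illustrates the effect of raising the rejection threshold.

| $\theta/\gamma$ | $\Gamma$ | bound (3.1) on $M_\theta$ |
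|---|---|---|
| 1 | 9030 | 0.102 |
| 9 | 361 | 0.0048 |
| 29 | 50 | 0.0013 |

Table 1: Values for $\varsigma/\gamma=100$, $m=10^5$ and $\delta=0.05$. For these parameters the numerator of (1.1), which concerns $\theta=\gamma$, is $0.33\,m$.

## 4 Conclusion

For $\theta\gg\gamma$, the confident mistakes of the SVM behave like the errors of a finite class with about $\binom{\varsigma^2/(\gamma\theta)}{\varsigma^2/\theta^2}$ members. This has the form of the Sauer bound behind (1.1), but with $\varsigma^2/\theta^2$ as the dimension and $\varsigma^2/(\gamma\theta)$ in place of the sample size.

We have not determined the exact constant at a fixed ratio $\theta/\gamma$ and fixed confidence. In particular, we show that the factor $e$ inside the logarithm is needed only for small $\delta$. We conjecture that at fixed $\delta$ the expression in Theorem 3.3(a) is the exact asymptotic worst case.

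## A Proofs

### A.1 Proof of Lemma 3.1

We begin with the counting result.

**Lemma A.1 (Counting Lemma).** *Let $\mathcal B$ be a family of $k$-subsets of a finite index set. Each index $i$ carries a real number $\tau_i$ and a vector $\mathbf u_i$ with $\|\mathbf u_i\|\le1$. Each $B\in\mathcal B$ carries a vector $\mathbf v_B$ and numbers $a_i(B)\ge0$ that vanish for $i\in B$. Write $\zeta_i(B)=\tau_i-\langle\mathbf u_i,\mathbf v_B\rangle$. Let $A>0$ and $0<r\le1/10$, and suppose that for all $B,B'\in\mathcal B$:*

1. *$\zeta_i(B)\ge1$ for $i\in B$, and $\zeta_i(B)\le0$ for $i\notin B$;*
2. *$\|\mathbf v_B-\mathbf v_{B'}\|^2\le\sum_{i\in B'}a_i(B)\zeta_i(B')+\sum_{i\in B}a_i(B')\zeta_i(B)$;*
3. *$\sum_ia_i(B)\le A$ and $\|\mathbf v_B\|^2\le rA$.*

*Then $|\mathcal B|\le(1-r)^{-k}\exp(A\,g(r))$.*

To see where $g$ comes from, take all subsets of size $k=rn$ of $\{1,\ldots,n\}$. Let $\mathbf u_i$ be the $i$-th unit vector, $\tau_i=r$, $\mathbf v_B=r\mathbf 1-\mathbf 1_B$, and $a_i(B)=1$ for $i\notin B$. The conditions hold with $A=(1-r)n$, and $A\,g(r)=nh(r)\sim\ln\binom nk$.

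*Proof.* We use three properties of $G=g'$.

- (G1) $G$ is strictly decreasing on $(0,1/10]$.
- (G2) If $0<\rho\le1/10$ and $\rho<x\le1/2$, then $G(x)<G(\rho)$.
- (G3) $x^2G(x)$ is increasing on $(0,1/10]$.

Indeed, $G'(x)$ has the sign of $2x\ln(1/x)-(1-x)$, which increases on $(0,1/2]$ and is negative at $1/10$. This gives (G1) and shows that $G$ first decreases and then increases on $(0,1/2]$. Property (G2) follows because $G(1/2)<2.78<2.84<G(1/10)$. For (G3), both $x^2\ln(1/x)$ and $(1-x)^{-2}$ are increasing on $(0,1/10]$.

*Step 1: a variational problem.* For a probability measure $\nu$ on $\mathcal B$, let $H(\nu)$ be its entropy and $\bar{\mathbf v}_\nu$ the mean of $\mathbf v_B$. Put

$$V(\nu)=\mathbf E_\nu\|\mathbf v_B-\bar{\mathbf v}_\nu\|^2\le rA .$$

Let $K(\nu)$ be the number of indices common to all sets in the support of $\nu$. With $\lambda=-\ln(1-r)$, define

$$\Phi(\nu)=H(\nu)-A\,g\left(V(\nu)/A\right)+\lambda K(\nu).$$

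Rewarding common indices is the device used to extract spread subfamilies in work on sunflowers [1].

The function $K$ is upper semicontinuous and the other terms are continuous, so $\Phi$ has a maximiser $\nu$. We claim that $\nu$ is a point mass. Then $\max\Phi=\lambda k$, and evaluating $\Phi$ at the uniform measure gives $\ln|\mathcal B|-A\,g(r)\le\lambda k$, as required.

Suppose $\nu$ is not a point mass. By condition 1, distinct sets have distinct vectors, so $\rho=V(\nu)/A$ lies in $(0,r]$. Put $\beta=G(\rho)$.

*Step 2: moving the mean costs entropy.* By (G1), $g$ is concave on $[0,r]$. Thus for every $\mu$,

$$A\,g(V(\mu)/A)\le A\,g(\rho)+\beta\,(V(\mu)-V(\nu)),$$

with equality at $\mu=\nu$. It follows that $\nu$ also maximises $F=H-\beta V+\lambda K$.

On the support of $\nu$, define the probability measure $\pi(B)=\exp(-\beta\|\mathbf v_B-\bar{\mathbf v}_\nu\|^2)/W$, where $W$ normalises. For every $\mu$ carried by that support,

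$$F(\mu)=\ln W-\mathrm{KL}(\mu\|\pi)+\beta\|\bar{\mathbf v}_\mu-\bar{\mathbf v}_\nu\|^2+\lambda K(\mu).$$

Since $K(\pi)=K(\nu)$, the inequality $F(\pi)\le F(\nu)$ forces $\mathrm{KL}(\nu\|\pi)=0$. So $\nu=\pi$, and $F(\mu)\le F(\nu)$ becomes

$$\mathrm{KL}(\mu\|\nu)\ge\beta\|\bar{\mathbf v}_\mu-\bar{\mathbf v}_\nu\|^2+\lambda\left(K(\mu)-K(\nu)\right). \tag{A.1}$$

*Step 3: an influential index.* This step follows [5]. Let $z_i=\mathbf E_\nu[\zeta_i(B)\mathbf 1_{i\in B}]$. Averaging condition 2 over independent $B,B'$ with law $\nu$ gives

$$\rho A=V(\nu)\le\sum_i\mathbf E_\nu[a_i(B)]\,z_i .$$

By condition 3, some $i$ has $\mathbf E_\nu[a_i(B)]>0$ and $z_i\ge\rho$. For this index, $p=\nu(i\in B)$ lies strictly between $0$ and $1$. By condition 1, the difference

$$\Delta=\mathbf E_\nu[\zeta_i\mid i\in B]-\mathbf E_\nu[\zeta_i\mid i\notin B]$$

satisfies $\Delta\ge1$ and $p\Delta\ge z_i\ge\rho$.

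*Step 4: contradiction.* Conditioning on $i\in B$ moves the mean of $\zeta_i$ by $(1-p)\Delta$, and hence the mean of $\mathbf v_B$ by at least that much. It also raises $K$ by at least one. Conditioning on $i\notin B$ moves the mean of $\mathbf v_B$ by at least $p\Delta$ and does not lower $K$. Applying (A.1) to these two conditional measures gives

$$\ln\frac1p\ge\beta(1-p)^2\Delta^2+\lambda,\qquad\ln\frac1{1-p}\ge\beta p^2\Delta^2 .$$

Consequently

$$p<1-r,\qquad G(p)>G(\rho)\Delta^2,\qquad G(1-p)\ge G(\rho).$$

If $p\ge1/2$, then $\rho\le r<1-p\le1/2$, and the third inequality contradicts (G2). If $p<1/2$, the second inequality and (G2) give $p<\rho$. But the second inequality also gives $p^2G(p)>(p\Delta)^2G(\rho)\ge\rho^2G(\rho)$, which contradicts (G3). □

*Proof of Lemma 3.1.* Let $S$ be the event that the training set is separable with $\|\mathbf w\|^2\le\kappa$ and $b\in[b_0,b_0+\eta]$. On $S$ put $Q=\mathbf P(\xi(X,Y)\ge s_0\mid Z)$, and put $Q=0$ otherwise.

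Let $k=\lfloor x\rfloor$ and draw a pool of $m+k$ iid examples. Let $\mathcal B$ consist of the $k$-sets $B$ of indices such that the remaining $m$ examples satisfy $S$ and their SVM has slack at least $s_0$ on every example in $B$. The SVM does not depend on the order of its input, so

$$\mathbf E|\mathcal B|=\binom{m+k}{k}\mathbf E\left[Q^k\right]\ge\frac{m^k}{k!}\,\mathbf E\left[Q^k\right]. \tag{A.2}$$

Now fix the pool. For $B\in\mathcal B$, write $\mathbf w_B$, $\alpha_i(B)$ and $\xi_i(B)$ for the weight vector, coefficients and slacks of the SVM trained without $B$. Set $\alpha_i(B)=0$ for $i\in B$. By (2.1), the thresholds cancel in

$$\langle\mathbf w_B,\mathbf w_B-\mathbf w_{B'}\rangle=\sum_i\alpha_i(B)\left(\xi_i(B')-\xi_i(B)\right)\le\sum_{i\in B'}\alpha_i(B)\,\xi_i(B'). \tag{A.3}$$

With $\ell=(1-\eta)s_0$, define

$$\mathbf u_i=y_i\boldsymbol\phi(x_i),\quad\tau_i=\frac{1-\max\{y_ib_0,\,y_i(b_0+\eta)\}}{\ell},\quad\mathbf v_B=\frac{\mathbf w_B}\ell,\quad a_i(B)=\frac{s_0\,\alpha_i(B)}{\ell^2}.$$

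Then $\xi_i(B)-\eta\le\ell\,\zeta_i(B)\le\xi_i(B)$. For $i\notin B$ this gives $\zeta_i(B)\le0$. For $i\in B$ we have $\xi_i(B)\ge s_0\ge1$, and so $\zeta_i(B)\ge\xi_i(B)/s_0\ge1$. This is condition 1.

Condition 2 follows by adding (A.3) to the same inequality with $B$ and $B'$ exchanged, and using $\xi_i\le s_0\zeta_i$ on deleted indices. Condition 3 holds with $r=r_0$ and $A=\kappa/(\ell^2r_0)$, because $\sum_i\alpha_i(B)=\|\mathbf w_B\|^2\le\kappa$ and $s_0\le1/r_0$.

Lemma A.1 therefore gives $|\mathcal B|\le(1-r_0)^{-k}e^\Psi$. By (A.2) and Markov's inequality,

$$\mathbf P\left(Q\ge\frac{x}{(1-r_0)m}\right)\le\frac{k!}{x^k}\,e^\Psi .$$

Finally, $k!\le e\,k^{k+1/2}e^{-k}\le e\,x^{k+1/2}e^{-x}$. The last step holds because $(k+\frac12)\ln(x/k)-(x-k)$ is concave in $x$ and non negative at $x=k$ and $x=k+1$. □

### A.2 Proof of Theorem 3.3

*The distribution.* Put $u=1/s$ and fix $\Lambda\ge\ln s$. The feature space is the orthogonal sum of two copies of $\mathbb R^{n-1}$ and a line with unit vector $\mathbf e$. In each copy place the $n$ unit vertices of a regular simplex centred at the origin. Label one simplex $+1$ and the other $-1$, and give each vertex probability $\Lambda/m$. The points $\pm\mathbf e/s$ have labels $\pm1$ and probability $m^{-1/2}$ each. The points $\pm\mathbf e$ have labels $\pm1$ and share the remaining probability equally.

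Let $U_+$ and $U_-$ be the numbers of vertices of the two simplices that are missing from $Z$. Let $\mathcal E$ be the event that all four points on the line occur and $|U_\pm/n-u|\le n^{-1/3}$.

Fix $n$ and let $m\to\infty$. The four points occur with probability tending to one. Any $j$ given vertices are all missing with probability $(1-j\Lambda/m)^m\to e^{-j\Lambda}$. Hence $U_+$ and $U_-$ converge in law to independent binomial variables with parameters $n$ and $e^{-\Lambda}$. All limits below take $m\to\infty$ first and then $n\to\infty$, and are uniform on $\mathcal E$.

*The SVM on $\mathcal E$.* For fixed $b$, the problem splits over the three orthogonal summands. Distinct vertices of a simplex have inner product $-1/(n-1)$. The sum of the observed positive vertices therefore has inner product $U_+/(n-1)$ with each observed one and $-(n-U_+)/(n-1)$ with each missing one.

By the Kuhn–Tucker conditions, the optimal component in this summand is that sum multiplied by $(1-b)_+(n-1)/U_+$. The negative simplex is treated in the same way, and the optimal component on the line is $s(1+|b|)\mathbf e$. Thus $b$ minimises

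$$J(b)=D_+(1-b)_+^2+D_-(1+b)_+^2+s^2(1+|b|)^2,$$

where

$$D_\pm=\frac{(n-1)(n-U_\pm)}{U_\pm}\sim n(s-1).$$

Now $J(0)\sim2n(s-1)$, while $J(b)\ge2\min\{D_+,D_-\}\,(1+\min\{b^2,1\})$. Hence $b\to0$ and $\gamma^{-2}\sim2n(s-1)$.

On every missing vertex it follows that $yf_Z(x)/\gamma\to-(s-1)$. Let $\theta$ be the smallest value of $|f_Z|$ on a missing vertex. Then

$$\frac\theta\gamma\to s-1,\qquad\frac1{\gamma\theta}\sim2n,\qquad mM_\theta[f_Z]=(U_++U_-)\Lambda\sim2nu\Lambda\sim\frac{\Lambda}{\theta(\gamma+\theta)}. \tag{A.4}$$

At $\pm\mathbf e$ we have $yf_Z\ge s\gamma>\theta$, so $C_\theta[f_Z]\to1$. This establishes (3.2) on $\mathcal E$. The single point expansion mentioned in Section 3 is $\langle\mathbf e,\cdot\rangle$.

*Part (a).* Take $\Lambda=\ln s$. Chebyshev's inequality gives $\mathbf P(\mathcal E)\to1$, and (A.4) gives the claim.

*Part (b).* Let $f=\langle\mathbf w',\cdot\rangle+b'$, with $\|\mathbf w'\|=1$, have training margin at least $c\gamma$. We treat $b'\le0$ using the positive simplex. The other case is symmetric.

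For its vertices $\mathbf x_j$, put $q_j=-\langle\mathbf w',\mathbf x_j\rangle$. Then $f(\mathbf x_j)\le-q_j$, and regularity of the simplex gives

$$\sum_jq_j=0,\qquad\sum_jq_j^2\le\frac n{n-1}.$$

Every observed vertex has $q_j\le-c\gamma$, so the $q_j$ of the missing vertices sum to at least $(n-U_+)c\gamma$. Missing vertices with $q_j<c\theta/2$ contribute at most $U_+c\theta/2\sim(n-U_+)c\gamma/2$ to this sum. By the Cauchy–Schwarz inequality, the number of vertices with $q_j\ge c\theta/2$ is therefore at least

$$(1-o(1))\,\frac{c^2\gamma^2(n-U_+)^2}{4}\sim\frac{c^2n(s-1)}{8s^2}\sim\frac{c^2}{16(\gamma+\theta)^2},$$

uniformly in $c$ and $f$. Each of these vertices has probability $(\ln s)/m$ and satisfies $f\le-c\theta/2$, which proves the claim.

*Part (c).* Choose $\Lambda\ge\ln s$ so large that $u\Lambda>h(u)$ and $-\ln(1-e^{-\Lambda})\le\varepsilon h(u)/4$. Put $j=\lfloor un\rfloor$. The probability that $\mathcal E$ occurs with $U_+=U_-=j$ tends, as $m\to\infty$, to

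$$\left[\binom nje^{-j\Lambda}\left(1-e^{-\Lambda}\right)^{n-j}\right]^2\ge\exp\left(-2n\left(u\Lambda-\left(1-\tfrac\varepsilon4\right)h(u)\right)-o(n)\right).$$

For large $n$ this exceeds the $\delta$ defined by

$$\ln\frac1\delta=2n\left(u\Lambda-\left(1-\tfrac\varepsilon2\right)h(u)\right).$$

On this event,

$$mM_\theta[f_Z]=2j\Lambda\ge\ln\frac1\delta+2n\left(1-\tfrac\varepsilon2\right)h(u)-2\Lambda .$$

Since $2n\sim1/(\gamma\theta)$ and $\gamma/(\gamma+\theta)\to u$, the claim follows. □
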